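# Finite-Time Loss of Well-Posedness in Over-parameterized Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep equilibrium model (DEQ) defines a function only while its fixed-point equation has a unique solution. Convergence theorems for wide DEQs preserve this property by keeping the weights near initialization. We ask how large the outputs can grow before training destroys it. We consider Gaussian-initialized ReLU DEQs whose width $m$ is comparable to the input dimension and large compared with the sample size. We prove that small-step gradient descent cannot produce outputs above order $\sqrt m$ while the model remains well-posed. For the quadratic loss, this is the exact order of a threshold. Labels below $c\sqrt m$ are fitted by contractive iterates. Labels above $C\sqrt m$ make the model ill-posed in finite time, although contractive global minimizers exist. For the logistic loss, the model becomes ill-posed at time $\exp(\Theta(\sqrt m))$. The proof derives the failure from neurons that never fire during training.

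## 1 INTRODUCTION

A deep equilibrium model (Bai et al., 2019) computes its features by solving $z=\phi(Wz+Ux)$. Nothing in gradient descent (GD) forces this equation to keep a unique solution, so implementations often constrain or regularize $W$.

Ling et al. (2023) argue that over-parameterization makes such precautions unnecessary. They study the quadratic loss with bounded labels. A wide model fits these labels after a very small change of its weights, so the layer remains a contraction. This leaves open whether wide models also protect their equilibria when training has to go further. We therefore ask:

*How large an output can GD obtain from an over-parameterized DEQ before the model becomes ill-posed?*

The architecture imposes no limit, since scaling the readout scales the output without changing the equilibrium. There is no limit for linear DEQs either: gradient flow on the quadratic loss keeps them well-posed for all labels (Dandapanthula and Ramdas, 2025). We show that wide ReLU DEQs have a limit of order $\sqrt m$. In the feature-learning normalization of the readout, this is a constant.

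The proof rests on two observations. Firstly, a constant fraction of the neurons never fire, however long training lasts. Their outgoing weights remain Gaussian and independent of the training history. Secondly, large outputs require the rest of the network to be nearly singular. A suitable partial activation of the silent neurons then closes a feedback loop of gain one, which produces two equilibria.

### 1.1 Related Work

**Over-parameterized DEQs.** Gao et al. (2022), Gao and Gao (2022) and Ling et al. (2023) study global convergence for ReLU implicit networks. Truong (2025) treats other activations. These analyses keep the layer contractive throughout training. We use the initialization of Ling et al. and their lower bound on the initial Gram matrix.

**Well-posedness and stability.** Winston and Kolter (2020) and El Ghaoui et al. (2021) enforce well-posedness through constraints. Agarwala and Schoenholz (2022) study stability at initialization. Bai et al. (2021) observe that fixed points become harder to compute as training proceeds. We prove that a randomly initialized model leaves the well-posed set after finitely many steps, and we determine the order of the exit time.

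**Conservation laws and path lengths.** Gradient flow conserves differences of squared norms in homogeneous networks (Du et al., 2018). Dandapanthula and Ramdas (2025) show that it conserves sums of squared norms in linear DEQs. We use a neuron-wise version of their law. We combine it with the length estimates of Kurdyka (1998) and D'Acunto and Kurdyka (2006), and with a Carathéodory reduction of the width, a device familiar from convex neural networks (Bach, 2017).

### 1.2 Contributions

1. For the quadratic loss, we show that $\|y\|\asymp\sqrt m$ separates successful training from finite-time loss of well-posedness.
2. We determine the exit time. It is $\Theta(1/(\sqrt m\|y\|))$ above this threshold, and $\exp(\Theta(\sqrt m))$ for the logistic loss.
3. We prove an output ceiling that is independent of the labels and the training time, by identifying randomness that survives training far from initialization.

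## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The block of $W$ with rows $S$ and columns $S'$ is $W_{SS'}$. We let $\phi(x)=\max(x,0)$ and $M=I-W$. Parameters $\theta=(W,U,a)$ carry the Euclidean norm of all their entries.

### 2.1 Problem Setup

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and let $\Pi$ be the orthogonal projector onto its column space. The features and predictions are
$$Z=\phi(WZ+UX)\in\mathbb R^{m\times n},\qquad \hat y=Z^\top a .$$
The loss $\Phi$ is either the quadratic loss $\frac12\|\hat y-y\|^2$, or the logistic loss $\sum_i\log(1+\exp(-y_i\hat y_i))$ with $y_i=\pm1$. We put $e=\partial\Phi/\partial\hat y$ and $E=\operatorname{diag}(e)$.

Let $\lambda_*$ be the least eigenvalue of the population Gram matrix of Ling et al. (2023, Definition 1), which is the infinite-width limit of $Z^\top Z/m$ at initialization. They show that $\lambda_*>0$ when no two inputs are parallel.

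**Assumption 1 (Random initialization).** Let $0<\sigma_w^2<1/8$. The initial entries of $W$, $U$ and $a$ are independent centered Gaussians with variances $2\sigma_w^2/m$, $2/d$ and $1/m$, respectively.

**Assumption 2 (Input data).** We have $\|x_i\|=\sqrt d$ for all $i$, and for some $\chi\ge1$:

- (i) $\lambda_*\ge1/\chi$;
- (ii) some unit vector $u_0$ satisfies $u_0^\top x_i\ge\sqrt d/\chi$ for all $i$;
- (iii) $1/\chi\le d/m\le\chi$.

Condition (ii) places the inputs in a half-space and does not involve the labels. It holds for some $\chi$ if the inputs are linearly independent or entrywise nonnegative.

A *constant* is a positive number depending only on $(n,\sigma_w,\chi)$. The constants $c,C$ may change between occurrences, and $m$ is always larger than a suitable constant.

### 2.2 Well-Posedness and Gradients

Following El Ghaoui et al. (2021), we call $W$ *well-posed* if $z=\phi(Wz+b)$ has exactly one solution for every injection $b$. Otherwise it is *ill-posed*. Define the *margin*
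$$\delta(W)=\inf\big\{\sigma_{\min}(M_{SS}+\Lambda):\ S\ne\emptyset,\ \Lambda\ge0\text{ diagonal}\big\}.$$
The empty matrix has infinite margin. The next lemma is a quantitative form of the classical P-matrix criterion for complementarity problems (see Cottle et al., 1992).

**Lemma 1.**

- (i) The margin is 1-Lipschitz in the operator norm, and $\delta(W_{LL})\ge\delta(W)\ge1-\|W\|$ for every $L$.
- (ii) If $\delta(W)>0$, then $W$ is well-posed. The map $b\mapsto z$ is positively homogeneous and $\delta(W)^{-1}$-Lipschitz.
- (iii) If $\delta(W)=0$, some $w\neq0$ satisfies $w\odot Mw\le0$. Whenever such a $w$ exists, some injection has two equilibria.

For well-posed $W$, let $D_i$ be the diagonal indicator of the coordinates where $Wz_i+Ux_i\ge0$. Let $r_i$ solve $r_i=D_i(W^\top r_i+a)$, so that $\|r_i\|\le\|a\|/\delta(W)$. With $R=[r_1,\dots,r_n]$, implicit differentiation gives the gradient
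$$g=\big(REZ^\top,\ REX^\top,\ Ze\big).\tag{1}$$
GD is the iteration $\theta(\tau+1)=\theta(\tau)-\eta g$. It is defined up to the index
$$\tau_{\rm ill}=\inf\{\tau:\ W(\tau)\text{ is ill-posed}\}.$$

### 2.3 Training Paths

As $\eta\to0$, GD may slide along the kinks of ReLU. The following definition covers all its limits.

**Definition 1.** Put $P=MZ-UX$ and $Q=M^\top R-a\mathbf 1^\top$. A triple $(\theta,Z,R)$ is a *configuration* if
$$Z\ge0,\quad P\ge0,\quad Z\odot P=0,\quad R\odot P=0,\quad Z\odot Q=0.\tag{2}$$
Its loss is computed from $\hat y=Z^\top a$, and its gradient is (1). A *path* on $[0,T]$ consists of Lipschitz functions $\theta(t),Z(t)$ and a measurable function $R(t)$. For almost every $t$, they must form a configuration and satisfy $\dot\theta=-g$.

The first three conditions in (2) say exactly that $Z=\phi(WZ+UX)$.

**Lemma 2.** Let $(\theta,Z)$ be a locally Lipschitz curve such that $(\theta,Z,R)$ is a configuration almost everywhere. Then $\dot\Phi=\langle g,\dot\theta\rangle$ almost everywhere. On a path, $\dot\Phi=-\|\dot\theta\|^2$, and for each neuron $j$ the quantities
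$$\|M_{j\cdot}\|^2+\|U_{j\cdot}\|^2\qquad\text{and}\qquad\|M_{\cdot j}\|^2+a_j^2\tag{3}$$
are conserved.

### 2.4 Challenges in the Analysis

By (3), the parameters stay bounded, so large outputs require a small margin. A small margin does not imply ill-posedness. Finite labels can be fitted with a positive margin, and the logistic loss could tend to zero while the margin stays positive at every finite time. Proving an actual exit requires information on activation patterns that the training data never use. We need this information after the weights have moved by a constant, where estimates at initialization no longer apply.

## 3 MAIN RESULTS

Assumptions 1 and 2 are in force. A statement holds *with high probability for small steps* if there is $\eta_0>0$ such that, for each $\eta\le\eta_0$, it has probability at least $1-\exp(-cm)$. Here $\eta_0$ may depend on $m$, the data, the labels, and any horizon or accuracy in the statement.

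### 3.1 Threshold and Exit Time

**Theorem 1.** There are constants $c,C$ such that each of the following holds with high probability for small steps.

(i) *Quadratic loss, $\|y\|\le c\sqrt m$.* For any prescribed $\nu>0$, GD reaches $\Phi\le\nu$, and all iterates up to that point satisfy $\|W(\tau)\|<1$.

(ii) *Quadratic loss, $\|y\|\ge C\sqrt m$.* GD reaches an ill-posed iterate, with
$$\frac{c}{\sqrt m\,\|y\|}\le\eta\,\tau_{\rm ill}\le\frac{C}{\sqrt m\,\|y\|}.$$
Every earlier iterate has $\|\hat y-y\|\ge\|y\|/2$.

(iii) *Logistic loss, any labels.* GD reaches an ill-posed iterate, with
$$\exp(c\sqrt m)\le\eta\,\tau_{\rm ill}\le\exp(C\sqrt m).$$

Part (i) is the usual lazy regime (Chizat et al., 2019) and shows that the scale in (ii) is sharp. The failure in (ii) is due to the optimizer. The initial features have rank $n$, so changing $a$ alone would fit the labels with a contractive layer.

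At step $\tau_{\rm ill}$, some injection has two equilibria. If $d\ge m+n$, so does some *input* of norm $\sqrt d$. Indeed, $U(I-\Pi)$ is never updated and almost surely has rank $m$. Hence $U(\tau_{\rm ill})$ is onto and has a nontrivial kernel, and homogeneity lets us normalize the input.

**Other normalizations.** With the feature-learning readout $a^\top z/\sqrt m$ (Yang and Hu, 2021), the labels are divided by $\sqrt m$ and time is multiplied by $m$. The threshold in Theorem 1 is then of constant order, and the exit time in (ii) is $\Theta(1/\|y\|)$.

Assumption 2(iii) can be dropped if $U$ is trained with step size $\eta m/d$. The process $(W,UX,a)$ then has the same law as for inputs of dimension $m$ with the same normalized Gram matrix.

### 3.2 Output Ceiling

Parts (ii) and (iii) rest on the following bound.

**Theorem 2.** There is a constant $A$ with the following property. For either loss, any labels and any $T<\infty$, with high probability for small steps,
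$$\|\hat y(\tau)\|\le A\sqrt m\quad\text{and}\quad\max_i\|r_i(\tau)\|\le A$$
for all $\tau<\tau_{\rm ill}$ with $\eta\tau\le T$.

The second bound shows that the exit is not preceded by a blow-up of the backward pass on the training set. Theorem 2 is proved in Section 4, and Theorem 1 is deduced in Appendix G.

## 4 ANALYSIS ALONG TRAINING

### 4.1 Bound on the length of paths

**Theorem 3.** There is a number $C_n$, depending only on $n$, such that every path, for any width, inputs and labels, satisfies
$$\int_0^T\|\dot\theta\|\,dt\le C_n\max\big(\|M(0)\|,\|U(0)\Pi\|,\|a(0)\|\big).$$

*Sketch of Proof.* Every configuration has a copy of width $O(n^2)$ with the same loss and gradient norm. A finite-dimensional estimate then bounds the length linearly in the largest operator norm on the path. By (3), that norm grows at most like the square root of the length. Appendix C contains the full proof. ∎

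Put $\rho=(1+2\sqrt2\sigma_w)/2<1$.

**Lemma 3.** There are constants $\mu,r_0$ and an event $\mathcal G$ of probability at least $1-\exp(-cm)$ on which the following hold.

- (i) $\|W(0)\|\le\rho$, $\|a(0)\|\le2$ and $\|U(0)\Pi\|\le2\sqrt\chi$.
- (ii) On the ball $\mathcal B=\{\|\theta-\theta(0)\|\le r_0\}$, we have $\|W\|\le(1+\rho)/2$ and $\sigma_{\min}(Z)\ge\mu\sqrt m$, and $\hat y$ is $C\sqrt m$-Lipschitz.
- (iii) $\|\hat y(0)\|\le\mu r_0\sqrt m/(4n)$.

On $\mathcal G$, every path from $\theta(0)$ therefore has length at most the constant $B_1=2\sqrt\chi\,C_n$.

### 4.2 Tracking the live subnetwork

The index $\tau_{\rm ill}$ depends on all the weights. To preserve independence, we introduce a version of GD that never reads the outgoing weights of a silent neuron. The *subnetwork* on $L\subseteq[m]$ has parameters $(W_{LL},U_{L\cdot},a_L)$.

**Definition 2 (Tracked run).** Fix $\eta$, $T$ and $0<\varepsilon<(1-\rho)/4$. A state $Z$ *wakes* neuron $j$ if $(W(0)Z+U(0)X)_{ji}\ge-1$ for some $i$.

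The run first visits the states $Z^{(0)}=0$ and $Z^{(l+1)}=\phi(W(0)Z^{(l)}+U(0)X)$, followed by their limit $Z(0)$. Let $L_\tau$ be the set of neurons woken by the states visited up to and including $Z(\tau)$. At step $\tau$:

1. Stop if $\eta\tau\ge T$ or if the subnetwork on $L_\tau$ has margin at most $\varepsilon$.
2. Otherwise, take one GD step for this subnetwork and leave all other parameters unchanged. Visit the equilibrium $Z(\tau+1)$ of the updated subnetwork, padded with zeros.

The run *aborts* if the initial limit does not exist or an updated subnetwork is ill-posed. Otherwise let $\tau_*$ be its stopping index. The neurons in $L=L_{\tau_*}$ are *live*, and those in $N=[m]\setminus L$ are *dormant*.

This definition makes sense at every width.

**Lemma 4.** For a set $J$ of neurons, the following are equivalent.

- (a) The run does not abort and leaves $J$ dormant.
- (b) The run of the network with $J$ deleted does not abort, and none of its states, padded with zeros, wakes a neuron of $J$.

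In that case the two runs have the same states, sets $L_\tau$ and updates.

*Proof.* A neuron not woken by $Z^{(l)}$ has a zero row in $Z^{(l+1)}$. Under either hypothesis, induction shows that the two forward iterations agree. Each later step uses only the subnetwork on $L_\tau$, which is disjoint from $J$. A second induction completes the proof. ∎

**Lemma 5.** Fix $\theta(0)\in\mathcal G$, $\varepsilon$, $T$ and $\nu>0$. For all sufficiently small $\eta$, the following hold.

- (i) The run does not abort, and every $Z(\tau)$ is an equilibrium of the whole network. Its parameters agree with those of GD for $\tau\le\min(\tau_*,\tau_{\rm ill})$.
- (ii) There is a path from $\theta(0)$, of duration within $\nu$ of $\eta\tau_*$, that is uniformly within $\nu$ of $t\mapsto(\theta(\lfloor t/\eta\rfloor),Z(\lfloor t/\eta\rfloor))$. Both are held constant after they end.

The proof is in Appendix D.

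### 4.3 Bound on the number of dormant neurons

Given a run, draw a new neuron with independent incoming weights as in Assumption 1. Let $p$ be the conditional probability that no state of the run wakes it.

**Theorem 4.** There is a constant $p_0$, independent of $\varepsilon$, $T$ and the labels, such that the following hold.

- (i) For each $\theta(0)\in\mathcal G$, we have $p\ge p_0$ for all sufficiently small $\eta$.
- (ii) With $k=\lfloor p_0m/8\rfloor$, for every $\eta$,
$$\Pr(\text{no abort},\ p\ge p_0,\ |N|\le k)\le2^{-k}.$$

*Sketch of Proof.* By Theorem 3, the normalized visited features have bounded Gaussian width. They are also nonnegative, so one bounded shift of a Gaussian row suppresses the response to all of them. This gives (i). For (ii), we add $k$ neurons and count the ways in which they could all remain dormant. Appendix E contains the full proof. ∎

### 4.4 From a small margin to ill-posedness

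**Theorem 5.** There is a constant $\varepsilon<(1-\rho)/4$ with the following property. For any $\eta$, $T$ and labels, outside an event of probability $\exp(-cm)$, the matrix $W(\tau_*)$ is ill-posed whenever the run does not abort and
$$\|W(0)\|\le\rho,\quad p\ge p_0,\quad|N|>k,\quad\|W(\tau_*)-W(0)\|_F\le B_1+1,\quad\delta(W(\tau_*)_{LL})\le\varepsilon.\tag{4}$$

*Sketch of Proof.* Some matrix $M_{SS}+\Lambda$ with $S\subseteq L$ is nearly singular, and it has only boundedly many small singular values. The dormant neurons read its weakest direction and feed back along independent Gaussian vectors. Brouwer's theorem gives gains in $[0,1]$ for these neurons that close the loop exactly. Appendix F contains the full proof. ∎

### 4.5 Proof of Theorem 2

Take $\varepsilon$ from Theorem 5 and any $\nu\le1$. The conclusions of Lemma 5 and Theorem 4(i) hold at each point of $\mathcal G$ for all small $\eta$. By dominated convergence, the part of $\mathcal G$ on which they fail has probability tending to zero as $\eta\to0$.

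We also remove the exceptional events of Theorems 4(ii) and 5. With high probability for small steps, we then have the conclusions of Lemma 5, the bound $\|\theta(\tau)-\theta(0)\|\le B_1+1$ throughout the run, and the implication
$$\delta(W(\tau_*)_{LL})\le\varepsilon\ \Longrightarrow\ \tau_{\rm ill}\le\tau_*.\tag{5}$$

Let $\tau<\tau_{\rm ill}$ and $\eta\tau\le T$. By (5), the run has not stopped before step $\tau$, and the subnetwork on $L_\tau$ has margin greater than $\varepsilon$. This subnetwork contains all active neurons. Hence
$$\|z_i(\tau)\|\le\frac{(2\sqrt\chi+B_1+1)\sqrt{\chi m}}{\varepsilon},\qquad\|r_i(\tau)\|\le\frac{B_1+3}{\varepsilon}.$$
Since $\|a(\tau)\|\le B_1+3$, the theorem follows. ∎

**Discussion on comparisons with Dandapanthula and Ramdas (2025).** A linear DEQ is well-posed when the single matrix $M$ is invertible. Their conservation law, together with the decrease of the loss, keeps it invertible. A ReLU DEQ needs a condition on every principal submatrix of $M$, while each gradient step uses at most $n$ of them. Theorem 5 finds the failure in a submatrix containing neurons that have never contributed to the loss. Large width guarantees that there are enough of these neurons.

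## 5 CONCLUSION

Over-parameterization protects the equilibrium of a ReLU DEQ up to outputs of order $\sqrt m$. Beyond this scale, GD leaves the well-posed set in finite time, even for the quadratic loss.

Our constants and the admissible step size are not explicit. The input with two equilibria need not be a training input. The case $d\ll m$ with one step size for all layers remains open, because the bound of Theorem 3 then grows with $m/d$.

## A USEFUL TECHNICAL LEMMAS

A set is *definable* if it is described by a first-order formula over the real field with $\exp$.

**Lemma 6** (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6 and 7).

- (i) A definable family of nonempty sets has a definable selection.
- (ii) For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^q$, there is an integer $N_0$ such that each domain is a union of at most $N_0$ points and open intervals. On each interval, every coordinate of the map is $C^1$ and monotone.

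For a standard Gaussian vector $\xi$, let $\operatorname{gw}(\mathcal A)=\mathbb E\sup_{v\in\mathcal A}\xi^\top v$. This quantity is subadditive over unions of sets containing $0$.

**Lemma 7.**

- (i) If $\Psi$ is $K$-Lipschitz, then $\operatorname{gw}(\Psi(\mathcal A))\le K\operatorname{gw}(\mathcal A)$.
- (ii) A 1-separated subset of $\mathcal A$ has at most $\exp(C\operatorname{gw}(\mathcal A)^2)$ points.
- (iii) $\Pr(\xi+h\in\mathcal E)\ge\Pr(\xi\in\mathcal E)^2\exp(-\|h\|^2)$ for every vector $h$ and Borel set $\mathcal E$.

Parts (i) and (ii) are the Sudakov–Fernique and Sudakov inequalities (Vershynin, 2018, Chapter 7). Part (iii) follows from Cauchy–Schwarz, since the likelihood ratio of the shift has second moment $\exp(\|h\|^2)$.

**Lemma 8** (Ling et al., 2023, Theorem 2). Under Assumption 1, for non-parallel inputs of norm $\sqrt d$, suppose that $m\ge Cn^2\lambda_*^{-2}\log(n/(\lambda_*t))$. Then $\sigma_{\min}(Z(0))^2\ge m\lambda_*/2$ with probability at least $1-t$.

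## B PROOF FOR SECTION 2

### B.1 Proof of Lemma 1

Part (i) follows from the definition and Weyl's inequality.

(ii) Let $z,z'$ be equilibria for $b,b'$, with slacks $s=Mz-b$ and $s'=Mz'-b'$. Put $w=z-z'$, and let $S$ be its support. Complementarity gives $w\odot(s-s')\le0$, so $(s-s')_S=-\Lambda w_S$ for some diagonal $\Lambda\ge0$. Therefore
$$(M_{SS}+\Lambda)w_S=(b-b')_S,\qquad\text{so}\qquad\delta(W)\|z-z'\|\le\|b-b'\|.$$
It follows that $h\mapsto h-W\phi(h)$ is injective with a Lipschitz inverse. Its range is closed, and is open by invariance of domain. Thus the map is onto, which gives existence. Homogeneity follows from uniqueness.

(iii) Take unit vectors approaching the infimum that defines $\delta(W)=0$, padded with zeros. They satisfy $w_j(Mw)_j\le o(1)$ for all $j$, so any limit point has the required property.

Given such a $w$, put
$$b=M\phi(w)-\phi(Mw)=M\phi(-w)-\phi(-Mw).$$
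Then $\phi(w)$ and $\phi(-w)$ are distinct, and each is complementary to its nonnegative slack. Both are equilibria for $b$. ∎

### B.2 Proof of Lemma 2

The chain rule is of the kind studied by Bolte et al. (2021), and has a direct proof here. A nonnegative function has derivative zero at any interior zero where it is differentiable. Thus (2) gives $R\odot\dot P=0$ and $Q\odot\dot Z=0$ almost everywhere. Since $M\dot Z=\dot P+\dot WZ+\dot UX$,
$$a^\top\dot z_i=r_i^\top M\dot z_i=r_i^\top(\dot Wz_i+\dot Ux_i).$$
Add $\dot a^\top z_i$, multiply by $e_i$ and sum over $i$ to obtain $\dot\Phi=\langle g,\dot\theta\rangle$.

On a path, $\dot M=REZ^\top$. The derivatives of the two quantities in (3) are $2\sum_ie_iR_{ji}P_{ji}$ and $2\sum_ie_iZ_{ji}Q_{ji}$. Both vanish by (2). ∎

## C PROOF FOR SECTION 4.1

### C.1 Proof of Theorem 3

Only $U\Pi$ affects the path or changes along it. Using orthonormal coordinates on the span of the inputs, padded with zeros, we may assume that $d=n$ and $U=U\Pi$. Let $\mathcal L$ be the length of the path. Let $B$ be the maximum of $\|M\|,\|U\|,\|a\|$ along it, and let $B_0$ be their maximum at time $0$.

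**(1) Reduction of the width.** Given a configuration, form
$$Y=[Z,R,P,Q,U,a]\in\mathbb R^{m\times(5n+1)}.$$
The matrix $Y^\top Y$ is the sum of the outer products of the rows of $Y$. Put $m_0=(5n+1)(5n+2)/2$. By Carathéodory's theorem for cones, there is a matrix $Y'=[Z',R',P',Q',U',a']$ with $m_0$ rows such that $Y'^\top Y'=Y^\top Y$. Each of its rows is a nonnegative multiple of a row of $Y$, so its blocks satisfy (2).

Equality of the Gram matrices gives a partial isometry $O$ with $OY=Y'$ and $O^\top Y'=Y$. Set $M'=OMO^\top$. Then
$$M'Z'-U'X=P',\qquad M'^\top R'-a'\mathbf 1^\top=Q'.$$
We have obtained a configuration of width $m_0$, with $W'=I-M'$. Its three norms are no larger than before. Its loss and gradient norm are unchanged, because they are determined by $Y^\top Y$, $X$ and $y$.

**(2) Length in terms of $B$.** Consider the configurations of width $m_0$ with $\|M\|,\|U\|,\|a\|\le B$ and loss $s$. Let $\psi(s)$ be the infimum of $\|g\|$ over them, with $\psi(s)=\infty$ if there are none.

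For $\nu>0$, Lemma 6(i) selects such a configuration with $\|g\|\le\psi(s)+\nu$, definably in $(s,X,y,B,\nu)$. Write $\theta_s$ for its parameters. Lemma 6(ii) splits the range of $s$ into pieces whose number is bounded in terms of $n$ alone.

On each interval, Lemma 2 gives $1=\langle g,d\theta_s/ds\rangle$. Each coordinate of $\theta_s$ is monotone there and varies by at most $2B$. Hence
$$\int\frac{ds}{\psi(s)+\nu}\le\int\Big\|\frac{d\theta_s}{ds}\Big\|\,ds\le C_n'B,$$
where $C_n'$ depends only on $n$. Letting $\nu\to0$ gives $\int ds/\psi(s)\le C_n'B$.

By step (1), the original path satisfies $\|\dot\theta\|\ge\psi(\Phi)$ almost everywhere. Since $-\dot\Phi=\|\dot\theta\|^2$, a change of variables gives
$$\mathcal L\le\int_{\{\dot\theta\ne0\}}\frac{-\dot\Phi}{\psi(\Phi)}\,dt\le C_n'B.\tag{6}$$

**(3) $B$ in terms of the length.** Let $\Delta=M(t)-M(0)$. Since $\dot M$ has rank at most $n$, we have $|\langle M(0),\Delta\rangle|\le\sqrt nB_0\mathcal L$. Summing (3) over the neurons yields
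$$\|\Delta\|_F^2+\|U(t)\|_F^2=\|U(0)\|_F^2-2\langle M(0),\Delta\rangle,$$
and the same identity holds with $a$ in place of $U$. Therefore
$$B\le B_0+\big(nB_0^2+2\sqrt nB_0\mathcal L\big)^{1/2}.$$
Since $\mathcal L$ is finite, this inequality and (6) imply $\mathcal L\le C_nB_0$. ∎

### C.2 Proof of Lemma 3

Part (i) follows from the standard bounds for Gaussian matrices and vectors.

Let $\theta,\theta'$ be within distance $(1-\rho)/2$ of $\theta(0)$. Lemma 1 gives $\|z_i\|,\|z_i'\|\le C\sqrt m$. Moreover, $z_i'$ is the equilibrium of $W$ for the injection $U'x_i+(W'-W)z_i'$. Thus $Z$ and $\hat y$ are $C\sqrt m$-Lipschitz in this region.

By Lemma 8, $\sigma_{\min}(Z(0))\ge2\mu\sqrt m$ with $\mu=(8\chi)^{-1/2}$, outside an event of probability $\exp(-cm)$. Part (ii) follows for a sufficiently small constant $r_0$.

Given $W(0)$ and $U(0)$, each $\hat y_i(0)$ is a centered Gaussian with variance $\|z_i\|^2/m\le C$. This proves (iii). ∎

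## D PROOF FOR SECTION 4.2

*Proof of Lemma 5.* Temporarily stop the run also when $\|\theta(\tau)-\theta(0)\|>B_1+1$. In this proof, $O(\cdot)$ may depend on everything except $\eta$ and $\tau$.

Since $W(0)$ is a contraction, $Z(0)$ is an equilibrium of the whole network. Suppose that the same holds for $Z(\tau)$ and that the run has not stopped. Neurons outside $L_\tau$ have their initial weights, and their preactivations are below $-1$. Thus $Z(\tau)$ is the padded equilibrium of the subnetwork on $L_\tau$, whose margin exceeds $\varepsilon$.

It follows that $Z(\tau)$ and the padded matrix $R(\tau)$ are $O(1)$. They form a configuration of the whole network, and the update is $-\eta g=O(\eta)$. For small $\eta$, the updated subnetwork has margin above $\varepsilon/2$, and Lemma 1 gives $Z(\tau+1)-Z(\tau)=O(\eta)$. The preactivations outside $L_\tau$ therefore remain negative, so $Z(\tau+1)$ is an equilibrium of the whole network.

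If $W(\tau)$ is well-posed, then $Z(\tau)$ is its only equilibrium, and the update is the GD update.

Now take any sequence $\eta\to0$. Along a subsequence, the durations converge. By Arzelà–Ascoli, the interpolations of $(\theta,Z)$ converge uniformly to a Lipschitz limit along a further subsequence. We may also assume that the bounded, piecewise constant functions $R$ converge weakly in $L^2$.

The expressions in (1) and (2) are affine in $R$, with coefficients continuous in $(\theta,Z)$. They pass to the limit, which is therefore a path. Its length is at most $B_1$, so the temporary stopping rule is eventually inactive. Every sequence $\eta\to0$ has such a subsequence, which proves both claims. ∎

## E PROOF FOR SECTION 4.3

### E.1 Proof of Theorem 4(i)

Put $\bar z=z/\max(\|z\|,\sqrt m)$. This map is $m^{-1/2}$-Lipschitz. Let $\mathcal A$ be the set of vectors $\bar z$, as $z$ ranges over the columns of all visited states. It consists of nonnegative vectors and contains $0$.

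**(1) Bound on $\operatorname{gw}(\mathcal A)$.** On $\mathcal G$ we have $\|U(0)x_i\|\le2\chi\sqrt m$. By contraction, the forward iterates and their limit contribute at most
$$\sum_{i,l}\frac{\|z_i^{(l+1)}-z_i^{(l)}\|}{\sqrt m}\le\frac{2\chi n}{1-\rho}.$$
By Lemma 5 with $\nu=1$, replacing the remaining states by those of a path costs at most $1$ in Gaussian width.

Let $\Psi$ be the solution map of $W(0)$. It is positively homogeneous and $(1-\rho)^{-1}$-Lipschitz. Along the path,
$$\bar z_i(t)=\Psi\Big((W(t)-W(0))\bar z_i(t)+\lambda\,U(t)x_i/\sqrt m\Big)$$
for some $\lambda\in(0,1]$ depending on $i$ and $t$. For any vector $\xi$, its inner product with the argument of $\Psi$ is at most
$$\int\|\dot W^\top\xi\|\,dt+\sqrt\chi\int\|\dot U^\top\xi\|\,dt+\sum_i\frac{|\xi^\top U(0)x_i|}{\sqrt m}.$$
For standard Gaussian $\xi$, this bound has expectation at most $(1+\sqrt\chi)B_1+2\chi n$. Lemma 7(i) now gives $\operatorname{gw}(\mathcal A)\le B_2$ for a constant $B_2$ independent of $\varepsilon$, $T$ and $y$.

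**(2) Keeping a new neuron dormant.** Take a maximal 1-separated subset of the unit vectors in $\mathcal A$, and let $h$ be its sum. By Lemma 7(ii), $\|h\|\le C$. Nonnegativity gives $h^\top v\ge0$ for all $v\in\mathcal A$. Together with maximality, it gives $h^\top v\ge1/2$ for all unit vectors $v\in\mathcal A$.

By Markov's inequality, the set $\mathcal E=\{\xi:\sup_{v\in\mathcal A}\xi^\top v\le2B_2\}$ has Gaussian measure at least $1/2$. By Lemma 7(iii), the event $\xi+4B_2h\in\mathcal E$ has probability at least a constant. On this event, $\xi^\top v\le2B_2$ for all $v\in\mathcal A$, and $\xi^\top v\le0$ for the unit vectors. Hence $\xi^\top z\le2B_2\sqrt m$ for every visited column $z$.

The new recurrent row is $\sigma_w\sqrt{2/m}\,\xi^\top$. On this event, it contributes at most $B_2$ to each preactivation.

The new input row is independent of $\xi$. Its component orthogonal to $u_0$ contributes at most a constant to all $n$ inputs with probability at least $1/2$. By Assumption 2(ii), its independent component along $u_0$ then makes all $n$ contributions smaller than $-1-B_2$ with probability at least a constant. The product of these probabilities gives $p_0$. ∎

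### E.2 Proof of Theorem 4(ii)

Let $\pi$ be the probability to be bounded. Draw a network of width $m+k$ with the entry variances used at width $m$. For a set $J$ of $k$ neurons, let $\mathcal E_J$ be the following event: the network with $J$ deleted satisfies the event in the theorem, and its states wake no neuron of $J$.

The incoming weights of the neurons in $J$ are independent of each other and of the smaller network. Thus $\Pr(\mathcal E_J)\ge p_0^k\pi$.

On $\mathcal E_J$, Lemma 4 shows that the dormant set of the larger network contains $J$ and has at most $2k$ elements. At most $\binom{2k}{k}$ of the events $\mathcal E_J$ can therefore occur together. Taking expectations,
$$\binom{m+k}{k}p_0^k\,\pi\le\binom{2k}{k},\qquad\text{so}\qquad\pi\le\Big(\frac{4k}{p_0m}\Big)^k\le2^{-k}.\qquad∎$$

## F PROOF FOR SECTION 4.4

*Proof of Theorem 5.* Condition on a non-aborting run, on its live set $L$, and on the initial parameters of the subnetwork on $L$. By Lemma 4, these determine all states, all updates and $p$. The same lemma identifies the conditional law of the other weights:

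- The incoming weights $(W_{jL},U_{j\cdot})$, $j\in N$, are independent. Each is Gaussian conditioned on an event of probability $p$.
- The columns $W_{\cdot j}$, $j\in N$, have their original Gaussian law and are independent of those incoming weights.

None of these weights is updated. We may assume that $\|W(0)_{LL}\|\le\rho$ and that the last four conditions in (4) hold. In particular, $|N|\ge p_0m/8$. Write $W=W(\tau_*)$.

**(1) The nearly singular directions.** Choose $S\subseteq L$ and a diagonal $\Lambda\ge0$ such that $\Gamma=M_{SS}+\Lambda$ has least singular value at most $2\varepsilon$. The choice depends only on the conditioning. Write the singular value decomposition as $\Gamma v_l=s_lu_l$, with $s_1\le s_2\le\cdots$.

Let $q\ge1$ be the number of singular values below $(1-\rho)/2$. The matrix $\Gamma_0=M(0)_{SS}+\Lambda$ has least singular value at least $1-\rho$. Thus $\|(\Gamma-\Gamma_0)v_l\|\ge(1-\rho)/2$ for $l\le q$, and
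$$q\le\frac{4(B_1+1)^2}{(1-\rho)^2}.$$
Put $V=\sum_{l>q}s_l^{-1}v_lu_l^\top$. Then $\|V\|\le2/(1-\rho)$ and $\Gamma V=I-\sum_{l\le q}u_lu_l^\top$.

**(2) Sorting the dormant neurons.** For $j\in N$, define
$$\xi_j=\sqrt m\,W_{jS}v_1,\qquad\zeta_j=\sqrt m\,\big(u_l^\top W_{Sj}\big)_{l\le q}.$$
These variables are conditionally independent, and $\zeta_j\sim\mathcal N(0,2\sigma_w^2I_q)$. The density of $\xi_j$ is at most $1/p_0$ times that of $\mathcal N(0,2\sigma_w^2)$. Hence $|\xi_j|\ge c_1:=\sigma_wp_0/2$ with probability at least $1/2$.

Let $f_1,\dots,f_q$ be the standard basis of $\mathbb R^q$. Consider the $2q$ disjoint sets
$$J_{l,\pm}=\Big\{j\in N:\ |\xi_j|\ge c_1,\ \ \|\operatorname{sgn}(\xi_j)\zeta_j\mp f_l\|\le\frac1{4\sqrt q}\Big\}.$$
Each dormant neuron lies in each set with probability at least a constant. By Chernoff's bound, outside an event of probability $\exp(-cm)$, every set has at least $k'=\lceil c_2m\rceil$ elements. The constant $c_2\le1$ does not depend on $\varepsilon$. Trim each set to exactly $k'$ elements.

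The rest of the proof is deterministic. We now use $\|W(0)\|\le\rho$, which bounds the norms of $W_{SN}$, $W_{NS}$ and $W_{NN}$ by $1$.

**(3) Choosing the gains.** Put
$$H=W_{NN}+W_{NS}VW_{SN},\qquad h_0=1+\frac2{1-\rho},\qquad\alpha=\frac{c_2}{8h_0},\qquad\beta=\frac{\alpha c_1k'}{m}.$$
Then $\|H\|\le h_0$ and $\beta\ge\alpha c_1c_2$. For $\omega$ in the closed unit ball of $\mathbb R^q$, define a diagonal matrix $D=D(\omega)$ on $N$ by
$$D_{jj}=\frac{\alpha c_1\,\phi(\pm\omega_l)}{|\xi_j|}\quad\text{for }j\in J_{l,\pm},$$
with all other entries zero. Its entries lie in $[0,\alpha]\subseteq[0,1]$. Define the continuous maps
$$w_N(\omega)=(I-DH)^{-1}D\xi/\sqrt m,\qquad F(\omega)=\big(u_l^\top W_{SN}w_N(\omega)\big)_{l\le q}.$$

Since $\|D\xi\|/\sqrt m\le\alpha c_1$ and $\alpha h_0\le1/8$, the Neumann series gives
$$\|w_N-D\xi/\sqrt m\|\le2\alpha^2h_0c_1\le\beta/4.$$
Replacing $w_N$ by $D\xi/\sqrt m$ in the definition of $F$ gives
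$$\frac{\alpha c_1}{m}\sum_{l,\pm}\phi(\pm\omega_l)\sum_{j\in J_{l,\pm}}\operatorname{sgn}(\xi_j)\zeta_j.$$
This vector is within $\beta\|\omega\|_1/(4\sqrt q)\le\beta/4$ of $\beta\omega$. Consequently, $\|F(\omega)-\beta\omega\|\le\beta/2$.

Choose the constant $\varepsilon<(1-\rho)/4$ so that $\varepsilon\le\alpha c_1c_2/4$. Then $s_1\le\beta/2$, and
$$\omega\longmapsto\omega-\big(F(\omega)-s_1f_1\big)/\beta$$
maps the unit ball into itself. By Brouwer's theorem, some $\omega$ satisfies $F(\omega)=s_1f_1$.

**(4) Closing the loop.** For this $\omega$, put $w_S=v_1+VW_{SN}w_N$, and let $w$ vanish outside $S\cup N$. Then $w\ne0$, because $v_1$ is orthogonal to the range of $V$. We have
$$\Gamma w_S=s_1u_1+W_{SN}w_N-\sum_{l\le q}F_l(\omega)u_l=W_{SN}w_N.$$
Thus $(Mw)_S=-\Lambda w_S$, and $w_j(Mw)_j\le0$ for $j\in S$.

Also, $w_N=D(\xi/\sqrt m+Hw_N)=D(Ww)_N$. For $j\in N$, this gives
$$w_j(Mw)_j=D_{jj}(D_{jj}-1)(Ww)_j^2\le0.$$
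Hence $w\odot Mw\le0$, and $W$ is ill-posed by Lemma 1(iii). ∎

## G PROOF FOR SECTION 3.1

We first study a path on $[0,T']$ starting in $\mathcal G$, and then pass to GD. Put $\kappa=\mu r_0\sqrt m$, so that $\|\hat y(0)\|\le\kappa/(4n)$. While the path is in $\mathcal B$,
$$\mu\sqrt m\,\|e\|\le\|\dot\theta\|\le C\sqrt m\,\|e\|.\tag{7}$$
The lower bound comes from $\dot a=-Ze$. The upper bound follows from $\|\dot\theta\|^2=-e^\top\dot{\hat y}$ and Lemma 3(ii). Along the whole path,
$$\tfrac12\tfrac{d}{dt}\|a\|^2=-e^\top\hat y,\qquad\|a\|\le2+B_1.\tag{8}$$
We call the path *capped* if $\|\hat y\|\le2A\sqrt m$ throughout, with $A$ from Theorem 2.

**(1) Quadratic loss, small labels.** In $\mathcal B$, as long as $e\neq0$, (7) gives
$$-\tfrac d{dt}\|e\|=\frac{\|\dot\theta\|^2}{\|e\|}\ge\mu\sqrt m\,\|\dot\theta\|\ge\mu^2m\|e\|.\tag{9}$$
Reaching the boundary of $\mathcal B$ therefore requires $\|e\|$ to decrease by at least $\kappa$. If $\|y\|\le\kappa/2$, then $\|e(0)\|<\kappa$. The path stays in $\mathcal B$, and $\|e(t)\|\le\kappa\exp(-\mu^2mt)$.

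**(2) Quadratic loss, large labels.** Suppose that $\|y\|\ge\max(4\kappa,\,4A^2m/\kappa,\,2A\sqrt m)$. This bound is a constant multiple of $\sqrt m$. Since $\|e\|\le2\|y\|$, (7) keeps the path in $\mathcal B$ up to time $t_-=c/(\sqrt m\|y\|)$.

While $\|e\|>\|e(0)\|-\kappa$, the path is in $\mathcal B$ and $\|e\|\ge\|y\|/2$. By (9), this phase ends by time $t_1=2\kappa/(\mu^2m\|y\|)$. Afterwards $\|e\|\le\|y\|-3\kappa/4$, which implies $y^\top\hat y\ge\frac34\kappa\|y\|$. On a capped path,
$$-e^\top\hat y=y^\top\hat y-\|\hat y\|^2\ge\tfrac34\kappa\|y\|-4A^2m.$$
Increase the lower bound on $\|y\|$ to include $16A^2m/\kappa$. The right side is then at least $\kappa\|y\|/2$. By (8), every capped path has
$$T'\le t_1+\frac{(2+B_1)^2}{\kappa\|y\|}\le t_+:=\frac C{\sqrt m\|y\|}.$$

**(3) Logistic loss.** Let $\ell(q)=\log(1+\exp(-q))$ and $q_i=y_i\hat y_i$. Define $\gamma$ by $\Phi=n\ell(\gamma)$; this is a variant of the smoothed margin of Lyu and Li (2020). It is nondecreasing, and $\gamma(0)\ge-\kappa/(4n)$. Since $\min_iq_i\le\gamma$, we have $\|e\|\ge|\ell'(\gamma)|$. In $\mathcal B$, (7) gives
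$$\dot\gamma=\frac{\|\dot\theta\|^2}{n|\ell'(\gamma)|}\ge\frac{\mu\sqrt m}{n}\|\dot\theta\|\ge\frac{\mu^2m}{n(1+\exp\gamma)}.\tag{10}$$

When the path first reaches distance $r_0/2$ from $\theta(0)$, we therefore have $\gamma\ge\kappa/(4n)$ and $\Phi\le n\exp(-\kappa/(4n))$. By Cauchy–Schwarz and Lemma 2, it travels at most $\big(tn\exp(-\kappa/(4n))\big)^{1/2}$ in the next $t$ units of time. Hence it stays in $\mathcal B$ up to time $t_-=\exp(c\sqrt m)$.

For large $m$, the same estimate keeps the path in $\mathcal B$ while $\gamma<\log(4n)$. By (10), this phase ends before time $1$. Afterwards $\Phi\le1/4<\ell(1)$, so $q_i\ge1$ for all $i$. On a capped path,
$$-e^\top\hat y=\sum_i\frac{q_i}{1+\exp q_i}\ge\tfrac12\exp(-2A\sqrt m).$$
By (8), every capped path has
$$T'\le1+(2+B_1)^2\exp(2A\sqrt m)\le t_+:=\exp(C\sqrt m).$$

**(4) Passage to GD.** Work on the event constructed in Section 4.5, with a sufficiently small tolerance in Lemma 5. Iterates within this tolerance of $\mathcal B$ satisfy $\|W\|<1-\varepsilon$. They are well-posed and do not trigger the margin rule.

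For part (i), choose $T$ so large that step (1) gives the required accuracy with room to spare. The run lasts until the horizon and coincides with GD.

For parts (ii) and (iii), choose $T=2t_+$. Suppose that $\tau_{\rm ill}>\tau_*$. By (5), the run lasts until the horizon, and the bounds of Section 4.5 hold at all its iterates. Lemma 5 then supplies a capped path of duration greater than $t_+$, a contradiction. Hence
$$\eta\tau_{\rm ill}\le\eta\tau_*\le2t_++\eta.$$
The path stays in $\mathcal B$ up to time $t_-$, so $\eta\tau_{\rm ill}\ge t_-$.

Finally, in part (ii), Theorem 2 gives $\|\hat y-y\|\ge\|y\|-A\sqrt m\ge\|y\|/2$ before $\tau_{\rm ill}$. This proves Theorem 1. ∎
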